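# SHARP WORST-CASE RATES FOR STATE-SPACE APPROXIMATION OF ISOTROPIC COVARIANCE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian process regression on the line runs in linear time once the covariance function is replaced by that of a state-space model. We determine how many states this takes, in the worst case, for continuous covariance functions $k$ that vanish at infinity and extend isotropically to $\mathbb R^d$, $2\le d\le\infty$. Let $a_j$ be the mass of the $j$th octave of the Schoenberg measure of $k$. Up to factors depending only on $d$, the worst covariance function with these masses needs $\sum_j g_d(a_j/\varepsilon)$ states for uniform error $\varepsilon<k(0)$. Here $g_d(x)=\min(x,x^{2/d})$ for finite $d$, and $g_\infty(x)=\log(1+x)$. In particular, every such $k$ is within $Ck(0)/m$ of a valid $m$-state model on the whole line, with $C$ an absolute constant. The order $1/m$ cannot be improved uniformly over the Matérn family, and without isotropy there is no uniform rate.

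**Index Terms**— Gaussian process regression, state-space approximation, isotropic covariance, rational approximation, partial colouring

## 1. INTRODUCTION

Gaussian process (GP) regression [1] infers a function $f$ on the real line from the model

$$f\sim \mathrm{GP}(0,k(t-t')),\qquad y_i=f(t_i)+e_i,\quad i=1,\dots,N,\tag{1}$$

where the noise is centred Gaussian with covariance matrix $\mathbf\Sigma$. With $\mathbf k_i(t)=k(t-t_i)$ and $\mathbf K_{ij}=k(t_i-t_j)$, the posterior mean and variance are

$$\mu(t)=\mathbf k(t)^\top(\mathbf K+\mathbf\Sigma)^{-1}\mathbf y,\qquad V(t)=k(0)-\mathbf k(t)^\top(\mathbf K+\mathbf\Sigma)^{-1}\mathbf k(t).\tag{2}$$

Direct evaluation costs $\mathcal O(N^3)$. Kalman filtering and smoothing lower this to $\mathcal O(m^3N)$ when $f$ is the output of a stable $m$-dimensional system driven by white noise [2, 3]:

$$\frac{d\mathbf x}{dt}=\mathbf A\mathbf x+\mathbf Lw,\qquad f=\mathbf H\mathbf x.\tag{3}$$

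Such outputs have rational spectral densities, so most covariance functions must be approximated. Särkkä and Piché [4] treated the squared exponential (SE). Karvonen and Särkkä [5] sought nonnegative, rational and convergent approximations for other covariance functions, and introduced spectral composition and spectral preconditioning to obtain them. Their experiments, on the fractional Matérn and its product with the SE, showed no exponential convergence. Their work leaves a basic question open: how many states does a given accuracy require when $k$ does not belong to a special family?

Later results concern special families or give no rate. Quadrature has been used for scale mixtures of the SE [6, 7]. Bolin, Mehandiratta and Simas [8] proved a root-exponential rate for the Matérn family, in the uniform norm when the smoothness exceeds $1/2$. Completely monotone functions are covered by the classical theory of exponential sums [9]. Loper et al. [10] proved that state-space models approximate very general stationary kernels, and reported that they could not obtain rates. Random Fourier features [11, 12] apply to general stationary kernels, with error of order $m^{-1/2}$ on bounded intervals.

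In this article we answer the question, in the worst-case sense, for continuous covariance functions that vanish at infinity and remain positive definite as radial functions on $\mathbb R^d$ for some $d\ge2$. The regression problem is still one-dimensional, and isotropy is only a condition on $k$. It holds for the Matérn, SE, rational quadratic, powered exponential and spherical families, and it is preserved by sums and products. We obtain matching upper and lower bounds for every distribution of variance over octaves of frequency. They imply a universal rate $1/m$ on the whole line, with no smoothness assumption.

Several tools are borrowed. Combining linear approximation at low frequencies with sparse approximation at high ones is familiar from DeVore and Temlyakov [13]. Sparsification by Spencer's partial colouring method [14] follows Matoušek's work on zonoids [15]. Hankel operators are a standard source of lower bounds [16]. Universal rates under shape constraints have precedents in rational approximation [17]. The main difficulties here are to keep the spectral density nonnegative and to combine many scales, without losing a logarithmic factor in either step.

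## 2. MAIN RESULTS

This section states the main theorem and proves it. The upper bound occupies Sections 2.2–2.4 and the lower bound Section 2.5. Examples and posterior errors are treated in Section 3.

### 2.1. Octave profiles and state dimension

We write $\hat S(t)=\int e^{i\omega t}S(\omega)\,d\omega$, and likewise for measures. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $d$ and on any subscripts they carry.

Let $\mathcal R_m$ be the set of stationary covariance functions of models (3) with at most $m$ states, with $\mathcal R_0=\{0\}$. By spectral factorization, these are the transforms of the even, nonnegative, integrable rational functions of degree at most $2m$ [3]. Thus $\mathcal R_m+\mathcal R_n\subset\mathcal R_{m+n}$. If $r\ge0$ is integrable and rational of degree $n$, then taking its even part shows that $\operatorname{Re}\hat r\in\mathcal R_n$. Define

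$$E_m(k)=\inf_{h\in\mathcal R_m}\|k-h\|_\infty,\qquad m(k,\varepsilon)=\min\{m:\|k-h\|_\infty\le\varepsilon\text{ for some }h\in\mathcal R_m\}.$$

An *exponential sum of order $m$* is a function $\mathbf c^\top e^{\mathbf A|t|}\mathbf b$ with real coefficients, where $\mathbf A$ has size at most $m$ and all its eigenvalues have negative real part. Every element of $\mathcal R_m$ is one.

Let $\Phi_d$ consist of the continuous even functions $k$ that vanish at infinity and for which $k(\|\cdot\|)$ is positive definite on $\mathbb R^d$. Put $\Phi_\infty=\bigcap_d\Phi_d$. For $2\le d\le\infty$, Schoenberg's theorem [18] says that $k\in\Phi_d$ if and only if

$$k(t)=\int_0^\infty\Omega_d(\rho t)\,d\lambda(\rho),\qquad\Omega_d=\hat B_d,\tag{4}$$

for a finite positive measure $\lambda$ on $(0,\infty)$, which is then unique. The basis densities are the probability densities

$$B_d(x)=c_d(1-x^2)^{(d-3)/2}\,1_{|x|<1},\qquad B_\infty(x)=(4\pi)^{-1/2}e^{-x^2/4}.$$

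The *profile* of $k$ is the sequence $a_j=\lambda([2^j,2^{j+1}))$, $j\in\mathbb Z$. It sums to $k(0)$. Let $\Phi_d(a)$ be the set of $k\in\Phi_d$ with profile $a$, and put

$$g_d(x)=\min(x,x^{2/d})\quad(d<\infty),\qquad g_\infty(x)=\log(1+x).$$

**Theorem 2.1.** *Let $2\le d\le\infty$. For every summable nonnegative sequence $a$ and every $0<\varepsilon<\sum_ja_j$,*

$$c\sum_{j}g_d(a_j/\varepsilon)\;\le\;\max_{k\in\Phi_d(a)}m(k,\varepsilon)\;\le\;C\sum_{j}g_d(a_j/\varepsilon).\tag{5}$$

*The upper bound holds for all $\varepsilon>0$. The lower bound remains true if arbitrary exponential sums are admitted as approximants.*

In this worst-case sense, insisting on a valid covariance function costs only a constant factor.

**Corollary 2.2.** *There are absolute constants $c,C>0$ such that, for all $2\le d\le\infty$ and $m\ge1$,*

$$\frac cm\le\sup\{E_m(k):k\in\Phi_d,\ k(0)=1\}\le\frac Cm.$$

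*If $d\ge3$, every individual $k\in\Phi_d$ satisfies $E_m(k)=o(1/m)$.*

*Proof.* We have $\Phi_\infty\subset\Phi_d\subset\Phi_2$. Since $g_2(x)=x$, the theorem gives $m(k,\varepsilon)\le Ck(0)/\varepsilon$. For the lower bound take $d=\infty$, a profile with $L$ entries equal to $1/L$, and $\varepsilon=1/L$, where $L$ is a large multiple of $m$. Finally, $\varepsilon\sum_jg_3(a_j/\varepsilon)\to0$ as $\varepsilon\to0$ by dominated convergence. $\square$

Isotropy cannot be dropped.

**Proposition 2.3.** *For every $m\ge1$ there is a smooth, compactly supported $k\in\Phi_1$ with $k(0)=1$ and $E_m(k)\ge1/8$.*

*Proof.* Let $\varphi$ be real, smooth, positive definite and supported in $[-1,1]$, with $\varphi(0)=1$. For an integer $L>9^m$ put

$$k(t)=\varphi(Lt)+\tfrac12\varphi(L(t-1))+\tfrac12\varphi(L(t+1)).$$

Its spectral density is that of $\varphi(L\,\cdot)$ multiplied by $1+\cos\omega$, so $k\in\Phi_1$. The matrix $[k(p/L+1-q/L)]_{p,q=1}^L$ equals $\mathbf I/2$. The same matrix formed from $h\in\mathcal R_m$ has rank at most $m$. If $\|k-h\|_\infty\le1/8$, its rows are $L$ points in the unit ball of a subspace of $\ell^\infty$ of dimension at most $m$, at mutual distances at least $1/4$. Comparing volumes gives $L\le9^m$, a contradiction. $\square$

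### 2.2. Spectral preconditioning and sparsification

Let $Q(x)=\frac2\pi(1+x^2)^{-2}$, so that $\hat Q(t)=(1+|t|)e^{-|t|}$. The first lemma preconditions by a power of $1+x^2$, in the spirit of [5].

**Lemma 2.4.** *Let $u$ be real, smooth and supported in $[-1,1]$. For each integer $D\ge1$ there is a rational $r$ of degree at most $2D+4$ such that, for every integer $q\ge1$,*

$$0\le r-u\le C_q\|u\|_{C^q}D^{-q}\,Q.$$

*Proof.* The substitution $x=\tan(\theta/2)$ turns $u/Q$ into a smooth periodic function. Take its best trigonometric approximant of degree $D$, add the uniform error, and multiply by $Q$. The result is a polynomial divided by $(1+x^2)^{D+2}$, and Jackson's theorem gives the bound. $\square$

**Lemma 2.5.** *Let $n\ge1$ be an integer. Let $u$ be entire and real on $\mathbb R$, with $|u|\le1$ on $\mathbb R$ and $|u(z)|\le e^n$ for $|z|=12$. There is a rational $r$ of degree at most $12n$ such that, on $\mathbb R$,*

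$$|u-r|\le Ce^{-n}Q+|u|\,1_{|x|\ge5/2}.$$

*Proof.* Let $p$ be the Taylor polynomial of $u$ of degree $3n$. Cauchy's estimates give $|u-p|\le e^n3^{-3n}\le e^{-n}$ on $[-4,4]$. Hence $|p|\le2$ there, and Chebyshev's growth bound gives $|p(x)|\le2(|x|/2)^{3n}$ for $|x|\ge4$. Set

$$r(x)=\frac{p(x)}{1+(x/3)^{12n}}.$$

On $[-4,4]$ we have $|u-r|\le e^{-n}+|u|\min(1,(x/3)^{12n})$, and $(5/6)^{12}<e^{-1}$. For $|x|\ge4$ we have $|r(x)|\le2(81/(2|x|^3))^{3n}\le2e^{-n}(4/|x|)^9$. $\square$

We also use the partial colouring theorem of Lovett and Meka [19]. If $v_p\in\mathbb R^n$ and $\theta_p\ge0$ satisfy $\sum_pe^{-\theta_p^2/16}\le n/16$, there is $x\in[-1,1]^n$ with at least $n/2$ coordinates equal to $\pm1$ and with $|\langle x,v_p\rangle|\le\theta_p\|v_p\|_2$ for all $p$. They state it for finitely many vectors and for coordinates arbitrarily close to $\pm1$. The version here, with countably many vectors, follows by compactness.

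**Lemma 2.6.** *Let $\xi$ be a finitely supported real measure on $[-3,3]$ with total variation $v$, and let $M\ge64$. There is a measure $\xi'$ on at most $M$ of the atoms of $\xi$, with the same signs and the same total variation, such that*

$$|\xi'(\{\omega\})|\le\max\big(|\xi(\{\omega\})|,\,4v/M\big),\qquad|\hat\xi(t)-\hat\xi'(t)|\le Cv\sqrt{\frac{\log(2+|t|/M)}{M}}$$

*for all real $\omega$ and $t$.*

*Proof.* Suppose the current measure has $L>M$ atoms. At least $L/2$ of them have weights $|c_\omega|\le2v/L$. Apply the partial colouring theorem on these atoms, with the following vectors:

- $(|c_\omega|)$, with threshold $0$;
- $(c_\omega\cos p\omega)$ and $(c_\omega\sin p\omega)$ for $p=0,1,2,\dots$, with thresholds defined by $e^{-\theta_p^2/16}=(1+p/L)^{-2}/500$.

The hypothesis holds because $1+2(1+L)/500\le L/32$. After replacing $x$ by $-x$ if necessary, at least $L/8$ coordinates equal $-1$.

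Replace $c_\omega$ by $(1+x_\omega)c_\omega$. This removes at least $L/8$ atoms and preserves signs and total variation. The changed weights are at most $4v/M$ in modulus. At an integer $p$, the transform changes by at most $CvL^{-1/2}\sqrt{\log(2+|p|/M)}$.

Repeat until at most $M$ atoms remain. The values of $L$ decrease geometrically, so the claimed bound holds at the integers. Since $3<\pi$, there is a Schwartz function $\psi$ with $e^{i\omega t}=\sum_{p\in\mathbb Z}\psi(t-p)e^{i\omega p}$ for $|\omega|\le3$. This extends the bound to real $t$. $\square$

### 2.3. Approximation of one octave

To add many octaves, we need an error that is concentrated at one time scale. Put $\Lambda(u)=\min(|u|,1/|u|)$. Let $e_d(n)=n^{-d/2}$ for finite $d$, and $e_\infty(n)=e^{-n/4}$.

**Proposition 2.7.** *Let $2\le d\le\infty$. There are $\eta>0$ and $n_0$, depending only on $d$, with the following property. If $\lambda$ in (4) is a probability measure on $[1,2)$ and $n\ge n_0$ is an integer, then some $h\in\mathcal R_{Cn}$ satisfies*

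$$|k(t)-h(t)|\le C\,e_d(n)\,\Lambda(t/n)^\eta\qquad(t\in\mathbb R).\tag{6}$$

*Proof.* A rational function of degree $\mathcal O(n)$ has $\mathcal O(n)$ intervals of monotonicity. If it is integrable, integration by parts therefore gives

$$|\hat r(t)|\le Cn\|r\|_\infty/|t|.\tag{7}$$

**The case $d=\infty$.** The spectral density $S(\omega)=\int\rho^{-1}B_\infty(\omega/\rho)\,d\lambda(\rho)$ is entire. The function $u(x)=S(2\sqrt n\,x)$ satisfies $|u(x)|\le e^{-nx^2/4}$ on $\mathbb R$ and $|u(z)|\le e^{n|z|^2}$ on $\mathbb C$. Apply Lemma 2.5 with $144n$ in place of $n$, and add a multiple of $e^{-n}Q$. This gives a rational $r_0$ of degree $\mathcal O(n)$ with

$$0\le r_0(\omega)-S(\omega)\le Ce^{-n}Q\big(\omega/(2\sqrt n)\big).$$

Let $r=r_0/\int r_0$. Then $\int(1+|\omega|)|S-r|\le Cne^{-n}$, and $S-r$ has integral zero. Together with (7), this gives

$$|k(t)-\hat r(t)|\le Cn\min(e^{-n}|t|,\ e^{-n},\ 1/|t|)\le Cne^{-n/2}\Lambda(t)^{1/2}.$$

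Since $\Lambda(t)\le n\Lambda(t/n)$, the function $h=\operatorname{Re}\hat r$ satisfies (6).

**The case $d<\infty$.** Put

$$\beta=\frac{d-1}2,\qquad\delta=\frac18,\qquad\gamma=\frac{\delta}{\beta+3}.$$

We take $n$ large throughout. A function of $\omega$ is called *negligible* if its modulus is at most $C_An^{-A}Q(\omega)$ for every $A$.

*Step 1: decomposition.* Choose a smooth $0\le\vartheta\le1$ with $\vartheta(x)+\vartheta(-x)=1$ and $\vartheta=1$ on $[1/8,\infty)$. Then $b=2\vartheta B_d$ satisfies $\operatorname{Re}\hat b=\Omega_d$. A dyadic partition of unity gives $b=\sum_{p\ge0}b_p$, where $b_p\ge0$ is supported in $2^{-p-1}\le1-x\le2^{1-p}$ and

$$\|b_p^{(q)}\|_\infty\le C_q2^{p(q+1-\beta)}.\tag{8}$$

For a measure $0\le\xi\le\lambda$ let

$$S_p[\xi](\omega)=\int\rho^{-1}b_p(\omega/\rho)\,d\xi(\rho).$$

Then $S=\sum_pS_p[\lambda]$ has integral one and $k=\operatorname{Re}\hat S$. By (8), $\|S_p[\xi]^{(q)}\|_1\le C_q2^{p(q-\beta)}$. Since $\beta\ge1/2$, any measures $0\le\xi_p\le\lambda$ satisfy

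$$\sum_p\big|\widehat{S_p[\xi_p]}(t)\big|\le C\sum_p2^{-p/2}\min(1,2^p/|t|)\le C|t|^{-1/2}.\tag{9}$$

Choose $\rho_*\in[1,2)$ with $\lambda((\rho_*,2))\le n^{-\delta}\le\lambda([\rho_*,2))$. Divide $[1,2)$ into $n$ equal cells. Call a cell *exceptional* if its mass exceeds $n^{\delta-1}$ or if it meets $[\rho_*-n^{-\delta},\rho_*]$. There are $\mathcal O(n^{1-\delta})$ such cells.

Write $\lambda=\lambda_1+\lambda_2+\lambda_3$. Here $\lambda_1$ is the restriction to the exceptional cells, $\lambda_2$ is the restriction to the other cells to the right of $\rho_*$, and $\lambda_3$ is the rest. Call $p$ *coarse* if $2^p\le n^{1-\gamma}$, *fine* if $2^p>n^{1+\gamma}$, and *middle* otherwise. Then $S=U+F+G$, where

$$U=\sum_{\rm coarse}S_p[\lambda]+\sum_{\rm middle}S_p[\lambda_1],\qquad F=\sum_{\rm middle}S_p[\lambda_2]+\sum_{\rm fine}S_p[\lambda],\qquad G=\sum_{\rm middle}S_p[\lambda_3].$$

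The part $U$ consists of few bumps and $F$ has little mass, and both will receive nonnegative approximants. The approximant of $G$ will change sign, but $U$ will dominate it where this matters.

*Step 2: the part $U$.* If $\xi$ is carried by an interval of length $2^{-p}$, then $S_p[\xi]$ is supported in an interval of length $5\cdot2^{-p}$ and obeys the bounds (8). The number of such bumps needed to form $U$ is at most

$$2n^{1-\gamma}+Cn^{1-\delta}\sum_{\rm middle}(1+2^p/n)\le Cn^{1-\gamma}.$$

Rescale each bump and apply Lemma 2.4 with $D=\lceil n^\gamma\rceil$. The sum is a rational $\tilde U\ge U$ of degree $\mathcal O(n)$, and $\tilde U-U$ is negligible.

*Step 3: the part $F$.* Its mass is at most

$$C\big(n^{-\delta-(1-\gamma)\beta}+n^{-(1+\gamma)\beta}\big)\le Cn^{-\beta-\gamma/2}.$$

Put $s=n^{-2d}$. Move the mass of $F$ to the nearest points of $s^2\mathbb Z$, and apply Lemma 2.6 with $M=n$. Convolve the result with $Q(\cdot/s)/s$. This gives a rational $\tilde F\ge0$ of degree at most $4n$.

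The convolution multiplies transforms by $\hat Q(st)$. By (9), $|\hat F(t)(1-\hat Q(st))|\le Cs^{1/2}$. Moving the mass contributes at most $s^2|t|\hat Q(st)\le Cs$. The sparsification contributes at most $Cn^{-\beta-\gamma/2}\sqrt{(\log n)/n}$. Hence

$$\big\|\widehat{F-\tilde F}\big\|_\infty\le Cn^{-d/2-\gamma/4}.\tag{10}$$

*Step 4: the part $G$.* It is supported in $I_1=[1/2,\rho_*-n^{-\delta}]$. Each cell has $\lambda_3$-mass at most $n^{\delta-1}$, so

$$\|G\|_\infty\le C\sum_{\rm middle}2^{p(1-\beta)}n^{\delta-1}(1+n2^{-p})\le Cn^{-\beta+2\delta}.\tag{11}$$

Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $T_l=2^ln$, and define $G_l$ by

$$\hat G_0(t)=\hat G(t)\chi(t/n),\qquad\hat G_l(t)=\hat G(t)\big(\chi(t/T_l)-\chi(2t/T_l)\big),\quad1\le l\le l_*.$$

Here $l_*$ is the least integer with $2^{l_*}\ge n^{2\gamma}$. The sum $\sum_{l\le l_*}G_l$ is the convolution of $G$ with a Schwartz kernel at scale $1/T_{l_*}$, which has integral one and vanishing higher moments. Since $\|G^{(q)}\|_\infty\le C_qn^{(1+\gamma)(q+1)}$, the remainder $G-\sum_{l\le l_*}G_l$ is negligible.

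Let $I_2$ be the $n^{-\delta}/4$-neighbourhood of $I_1$. The function $G_0$ is entire of exponential type at most $2n$. It is bounded on $\mathbb R$ by $C\|G\|_\infty\le1$ and is negligible outside $I_2$. Lemma 2.5, with $24n$ in place of $n$, gives a rational $\tilde G_0$ of degree $\mathcal O(n)$ for which $\tilde G_0-G_0$ is negligible.

For $l\ge1$ we use the function $P$ with $\hat P(u)=u^{2d}e^{-|u|}$. Up to sign, it is the $2d$th derivative of $1/(\pi(1+x^2))$. It is therefore rational of degree $4d+2$, and $|P(x)|\le C(1+|x|)^{-2d-2}$.

Put $P_l(\omega)=T_lP(T_l\omega)$, and define $H_l$ by $\hat H_l(t)=\hat G_l(t)/\hat P(t/T_l)$, so that $G_l=P_l*H_l$. The multiplier $(\chi(u)-\chi(2u))/\hat P(u)$ is smooth, even and supported in $1/2\le|u|\le2$. Consequently $H_l$ is real, bounded by $C\|G\|_\infty$ and negligible outside $I_2$. Moreover,

$$\|H_l\|_1\le C\sum_p2^{-p\beta}\min\big(1,(2^p/T_l)^d\big)\le CT_l^{-\beta}.$$

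Let $\Delta=1/(n^\gamma T_l)$, and consider the measure with weight $\Delta H_l(\omega)$ at each $\omega\in\Delta\mathbb Z$. By Bernstein's inequality, its total variation is at most $\|H_l\|_1+\Delta\|H_l'\|_1\le CT_l^{-\beta}$. By Poisson summation, its transform equals $\hat H_l(t)$ for $|t|\le n^\gamma T_l$. For larger $|t|$, the factor $\hat P(t/T_l)$ is $\mathcal O(n^{-A})$ for every $A$. So is the total variation of the atoms outside $I_2$.

Discard those atoms and apply Lemma 2.6 with $M_l=\lceil2^{-l/2}n\rceil$. Call the result $\xi_l$, and set

$$\tilde G_l=P_l*\xi_l,\qquad\tilde G=\sum_{l=0}^{l_*}\tilde G_l.$$

Since $\sum_lM_l\le Cn$, the degree of $\tilde G$ is $\mathcal O(n)$. Up to $\mathcal O(n^{-A})$, the transform of $G_l-\tilde G_l$ is bounded by

$$CT_l^{-\beta}\sqrt{\frac{\log(2+|t|/M_l)}{M_l}}\;\hat P(t/T_l)\le Cn^{-d/2}\,2^{-l/4}\sqrt l\;\Lambda(t/T_l).$$

We have $\Lambda(t/T_l)\le\Lambda(t/T_l)^{1/8}\le2^{l/8}\Lambda(t/n)^{1/8}$. Summing over $l$ gives

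$$\big|\widehat{G-\tilde G}(t)\big|\le Cn^{-d/2}\Lambda(t/n)^{1/8}+Cn^{-d}.\tag{12}$$

*Step 5: positivity.* We claim that

$$r_0=\tilde U+\tilde F+\tilde G+n^{-d}Q\ge0.$$

For $l\ge1$, the translates of $|P_l|$ by $\Delta\mathbb Z$ sum to at most $C/\Delta$. The weight bound in Lemma 2.6 and (11) therefore give

$$\|\tilde G_l\|_\infty\le C\|G\|_\infty+\frac{CT_l^{-\beta}}{M_l\Delta}\le Cn^{-\beta+2\delta}+Cn^{-\beta+\gamma}2^{3l/2}\le Cn^{-\beta+2\delta}.$$

Thus $\|\tilde G\|_\infty\le Cn^{-\beta+2\delta}\log n$.

Let $I_3=[1/4,\rho_*-n^{-\delta}/2]$. If $\omega\in I_3$ and $\rho\in[\rho_*,2)$, then $x=\omega/\rho$ lies in $[1/8,1-n^{-\delta}/4]$. Only coarse pieces are nonzero at $x$, and they sum to $2B_d(x)\ge cn^{-\delta\beta}$. By the choice of $\rho_*$,

$$\tilde U\ge U\ge cn^{-\delta(1+\beta)}\quad\text{on }I_3.$$

This dominates $|\tilde G|$, because $\delta(\beta+3)<\beta$ for $\beta\ge1/2$.

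Outside $I_3$, the function $\tilde G_0$ is negligible, and the distance from $\omega$ to $I_2$ is at least $cn^{-\delta}(1+|\omega|)$. The decay of $P$ then gives

$$|\tilde G_l(\omega)|\le Cn^{-2d-1+\delta(2d+2)}Q(\omega)\le Cn^{-d-1}Q(\omega).$$

So $n^{-d}Q$ dominates $|\tilde G|$ there, and the claim follows.

*Step 6: conclusion.* By Step 2, (10) and (12) at $t=0$, we have $\int r_0=1+\mathcal O(n^{-d/2-\gamma/4})$. Let $r=r_0/\int r_0$ and $z=\Lambda(t/n)$. Then

$$|\hat S(t)-\hat r(t)|\le Cn^{-d/2}\big(z^{1/8}+n^{-\gamma/4}\big).\tag{13}$$

The construction also gives $r\le n^CQ$ and $\hat r(0)=\hat S(0)$. Using first moments for small $t$, and (7) and (9) for large $t$, we get

$$|\hat S(t)-\hat r(t)|\le n^{C_1}z^{1/2}$$

for some $C_1$. Put $C_2=4(C_1+d)$. If $z<n^{-C_2}$, the last bound is at most $n^{-d}z^{1/4}$. Otherwise $n^{-\gamma/4}\le z^{\gamma/(4C_2)}$, and we use (13). In both cases (6) holds for $h=\operatorname{Re}\hat r$. $\square$

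### 2.4. Composition of octaves

Octaves of small mass can be replaced by mixtures of exponentials. For $k$ as in (4), put

$$k^\circ(t)=\int e^{-\rho|t|}\,d\lambda(\rho).$$

We have $|\Omega_d(u)-e^{-|u|}|\le C\Lambda(u)^{1/2}$, by (9) when $d$ is finite and directly when $d=\infty$. Summing over octaves gives

$$\|k-k^\circ\|_\infty\le C\sup_ja_j.\tag{14}$$

*Proof of the upper bound in Theorem 2.1.* Let $J=\{j:a_j>\varepsilon\}$, a finite set. For $j\in J$ put

$$n_j=\Big\lceil C_0\max_{j'\in J}2^{-|j-j'|/2}g_d(a_{j'}/\varepsilon)\Big\rceil,$$

with $C_0$ so large that $n_j\ge n_0$ and $a_je_d(n_j)\le\varepsilon$. Then $\sum_Jn_j\le C\sum_Jg_d(a_j/\varepsilon)$.

After rescaling, Proposition 2.7 approximates the $j$th octave with $\mathcal O(n_j)$ states and error at most $C\varepsilon\Lambda(t/\tau_j)^\eta$, where $\tau_j=2^{-j}n_j$. For $j>j'$, the definition of $n_j$ gives $\tau_j/\tau_{j'}\le2\cdot2^{-(j-j')/2}$. Each dyadic interval therefore contains boundedly many $\tau_j$, and these errors sum to at most $C\varepsilon$ for every $t$.

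Let $k_0$ be the contribution of the remaining octaves, and let $D$ be the distribution function of its Schoenberg measure. By (14), $\|k_0-k_0^\circ\|_\infty\le C\varepsilon$. For $t>0$,

$$k_0^\circ(t)=t\int_0^\infty e^{-\rho t}D(\rho)\,d\rho.$$

Replacing $D$ by $\varepsilon\lfloor D/\varepsilon\rfloor$ changes this by at most $\varepsilon$. The result is a positive combination of at most $k_0(0)/\varepsilon\le C\sum_{j\notin J}g_d(a_j/\varepsilon)$ exponentials, each of which needs one state.

We have obtained error $C\varepsilon$ with $C\sum_jg_d(a_j/\varepsilon)$ states. Replace $\varepsilon$ by $\varepsilon/C$ and use $g_d(Cx)\le Cg_d(x)$ for $C\ge1$. $\square$

### 2.5. Lower bounds

Octaves of small mass and of large mass need different arguments. The first argument applies to every individual covariance function.

**Lemma 2.8.** *Let $2\le d\le\infty$ and $k\in\Phi_d(a)$. If $h$ is an exponential sum of order $m$ with $\|k-h\|_\infty\le\varepsilon$, then*

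$$k(0)\le\varepsilon+Cm\Big(\varepsilon+\sup_ja_j\Big).$$

*Proof.* For bounded $u$ define

$$u^\sharp(t)=\int_0^\infty u(t^2x)p(x)\,dx,\qquad p(x)=(4\pi)^{-1/2}x^{-3/2}e^{-1/(4x)}.$$

This subordination maps $e^{-zt}$ to $e^{-\sqrt z\,t}$ for $\operatorname{Re}z>0$. Hence $h^\sharp$ is an exponential sum of order $m$, with matrix $-(-\mathbf A)^{1/2}$, and $h^\sharp(0)=h(0)$.

Changing variables and differentiating the kernel gives $|(u^\sharp)'(t)|\le C\|u\|_\infty/t$. Also,

$$|((k^\circ)^\sharp)'(t)|=\int\sqrt\rho\,e^{-\sqrt\rho\,t}\,d\lambda(\rho)\le\frac Ct\sup_ja_j.$$

Apply the first bound to $u=h-k^\circ$ and use (14). This yields $|(h^\sharp)'(t)|\le C(\varepsilon+\sup_ja_j)/t$.

The integral operator on $L^2(0,\infty)$ with kernel $-(h^\sharp)'(s+t)$ has rank at most $m$ and trace $h(0)/2$. By Hilbert's inequality, its norm is at most $C(\varepsilon+\sup_ja_j)$. The trace is at most the rank times the norm, which proves the claim. $\square$

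**Lemma 2.9.** *Let $2\le d\le\infty$. There is $A_0$, depending only on $d$, with the following property. If every $k\in\Phi_d(a)$ is within $\varepsilon$ of an exponential sum of order $M$, then*

$$M\ge c\sum_{j:\,a_j\ge A_0\varepsilon}g_d(a_j/\varepsilon).$$

*Proof.* Suppose that, for finitely many $j$, we choose a signed measure $\xi_j$ on the $j$th octave, with total mass zero and total variation at most $a_j$. Put

$$w(t)=\sum_j\int\Omega_d(\rho t)\,d\xi_j(\rho).$$

The positive and negative parts of $\sum_j\xi_j$ can be completed to the profile $a$ by adding the same positive measure. Thus $w$ is a difference of two elements of $\Phi_d(a)$, and there is an exponential sum $h$ of order $2M$ with

$$\|w-h\|_\infty\le2\varepsilon.\tag{15}$$

Its Laplace transform $\mathcal Lh$ is rational of degree at most $2M$. We choose the $\xi_j$ so as to force this degree to be large.

**The case $d<\infty$.** Let $\beta=(d-1)/2$. Take a smooth $0\le\varphi\le1$ that is supported in $(1,2)$, symmetric about $3/2$, and equal to $1$ on $I=[5/4,7/4]$. Put

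$$w_n(t)=\int\Omega_d(\rho t)\,\varphi(\rho)\sin\big(n(\rho-\tfrac32)\big)\,d\rho.$$

The signed measure here has mass zero and total variation at most one. We need two estimates for $\mathcal Lw_n$.

The standard Bessel asymptotics give $\Omega_d(u)=\operatorname{Re}(e^{iu}\zeta(u))$ for $u\ge0$. Here $|\zeta^{(q)}(u)|\le C_q(1+u)^{-\beta-q}$, and $u^\beta\zeta(u)$ tends to a limit $\kappa\ne0$. Integration by parts in $\rho$ gives, for $t\ge0$,

$$|w_n(t)|\le C(1+t)^{-\beta}(1+|t-n|)^{-\beta-2}\le Cn^{-\beta}(1+|t-n|)^{-2}.$$

Let $\psi(\rho)=\rho^{-\beta}\varphi(\rho)$ and $\kappa_n=\frac i2\kappa e^{3in/2}$. For fixed $x$, the difference $n^\beta w_n(n+x)-\operatorname{Re}(\kappa_n\hat\psi(x))$ tends to zero. Dominated convergence and Fourier inversion now give, uniformly for $\omega\in I$,

$$n^\beta\,\mathcal Lw_n\big(\omega(i+1/n)\big)=\pi\kappa_n\,\omega^{-\beta}e^{-\omega}e^{-in\omega}+o(1).\tag{16}$$

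Next, $\mathcal L\Omega_d(s)=\int B_d(x)(s-ix)^{-1}dx$ is analytic for $|s|>1$, and equals $1/s+\mathcal O(|s|^{-3})$ at infinity. It also continues analytically from the right half-plane to $|s|<1$, as one sees by moving the contour to the upper unit semicircle. The term $1/s$ contributes nothing, because our measure has mass zero. Integrating by parts $d$ times in $\rho$ therefore gives

$$|\mathcal Lw_n(s)|\le Cn^{-d}\min(1,|s|^{-2})\qquad\text{if }\operatorname{Re}s>0\text{ and }|s|\notin(1/2,4).\tag{17}$$

Fix large constants $A$ and $n_1\in\mathbb N$. Put $A_0=An_1^{d/2}$ and $n_j=\lfloor(a_j/(A\varepsilon))^{2/d}\rfloor$. Among the $j$ with $a_j\ge A_0\varepsilon$, let $J$ be the parity class with the larger sum of $n_j$. Choose

$$w(t)=A\varepsilon\sum_{j\in J}n_j^{d/2}\,w_{n_j}(2^jt).$$

Consider the radial segment $\Gamma_j=\{s=2^j\omega(i+1/n_j):\omega\in I\}$. By (17), the other octaves contribute at most $CA\varepsilon2^{-j}$ to $\mathcal Lw$ on $\Gamma_j$.

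To estimate the effect of the error (15), note that for bounded $u$

$$\big\|\mathcal Lu\big(\omega(i+1/n)\big)\big\|_{L^2(I,d\omega)}\le C\sqrt n\,\|u\|_\infty.$$

This follows from the Plancherel and Minkowski inequalities after writing $e^{-\omega t/n}=e^{-2t/n}+\int_\omega^2(t/n)e^{-vt/n}dv$. Hence, on $\Gamma_j$,

$$\frac{2^j\mathcal Lh(s)}{A\varepsilon\sqrt{n_j}}=\pi\kappa_{n_j}\omega^{-\beta}e^{-\omega}e^{-in_j\omega}+R_j(\omega),\qquad\|R_j\|_{L^2(I)}\le\frac CA+o(1),$$

where $o(1)$ refers to $n_1\to\infty$.

For large $A$ and $n_1$, the remainder is at most one tenth of the main term in modulus outside a set of measure $1/100$. The set of $\omega$ for which this holds at both $\omega$ and $\omega+\pi/(2n_j)$ then has measure at least $1/4$. Between two such points, the argument of $\mathcal Lh$, taken modulo $\pi$, varies by at least $1$. Integrating over $\omega$ shows that its total variation on $\Gamma_j$ is at least $n_j/(2\pi)$.

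On the other hand, each zero or pole $z$ of $\mathcal Lh$ contributes to this variation at most the angle that $\Gamma_j$ subtends at $z$. Because $\Gamma_j$ is radial, this angle is at most $C\Lambda(2^{-j}|z|)$, and the sum of these bounds over $j$ is at most $C$. There are at most $4M$ zeros and poles, so $\sum_Jn_j\le CM$, as required.

**The case $d=\infty$.** Here we count real zeros. For bounded $u$ put $Ku(v)=e^v\mathcal Lu(e^v)$, so that $\|Ku\|_\infty\le\|u\|_\infty$.

If $u(t)=e^{-\rho^2t^2}$, then $Ku(v)$ is the probability that $\log X-\frac12\log Y<v-\log\rho$, where $X$ and $Y$ are independent standard exponential variables. Consequently, suppose that the signed measure defining $w$ has density $f'$ in the variable $\log\rho$, with $f$ smooth and compactly supported. Then

$$\widehat{Kw}=Z\hat f,\qquad Z(\tau)=\Gamma(1+i\tau)\Gamma(1-i\tau/2).$$

We have $|Z|\le1$. Stirling's formula gives $ce^{-3|\tau|}\le|Z(\tau)|\le Ce^{-2|\tau|}$ and, for $\tau\ge1$,

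$$(\log Z)'(\tau)=\tfrac i2\log\tau+\mathcal O(1),\qquad(\log Z)''(\tau)=\mathcal O(1/\tau).$$

Let $Z_n(\tau)=Z(\tau)\sin^{2n}(\tau/(20n))$, and let $\tau_n>0$ maximize $|Z_n|$. Since $|Z_n(\tau_n)|\ge|Z_n(n)|\ge e^{-Cn}$, we have

$$|\sin(\tau_n/(20n))|\ge c,\qquad cn\le\tau_n\le Cn.$$

At the maximum, $(\log Z_n)'(\tau_n)=iv_n$ with $v_n=\frac12\log n+\mathcal O(1)$ real. Put

$$Y_n(\sigma)=e^{-iv_n\sigma}Z_n(\tau_n+\sigma)/Z_n(\tau_n).$$

On $|\sigma|\le n^{1/4}$ we have $(\log Y_n)''=\mathcal O(1/n)$. Hence $Y_n-1$, $Y_n'$ and $Y_n''$ tend to zero uniformly there. On the whole line these three functions are $\mathcal O(\log^2(n+|\sigma|))$, because

$$|Z(\tau)|\sin^{2n-2}(\tau/(20n))\le|Z_n(\tau)|^{1-1/n}\le C|Z_n(\tau_n)|.$$

Now take a real smooth $\varphi$ supported in $[-1/10,1/10]$ and equal to $1$ on $[-1/20,1/20]$. By these estimates, $\hat\varphi\cdot(Y_n-1)$ and its first two derivatives tend to zero in $L^1$.

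Let $f_n$ be the real part of the function whose transform is

$$\hat\varphi(\tau-\tau_n)\,\sin^{2n}(\tau/(20n))\,/\,Z_n(\tau_n).$$

The power of the sine is the transform of a measure of total variation one on $[-1/10,1/10]$. So $f_n$ is supported in $[-1/5,1/5]$, and $\|f_n'\|_1\le e^{Cn}$. By Fourier inversion, the corresponding function $w_n$ satisfies

$$Kw_n(v)=\varphi(v-v_n)\cos(\tau_nv)+\frac{o(1)}{1+(v-v_n)^2},\tag{18}$$

uniformly in $v$.

For $a_j\ge A_0\varepsilon$ let $n_j=\lfloor c_0\log(a_j/\varepsilon)\rfloor$. Choose $c_0$ small and then $A_0$ large, so that $4\varepsilon\|f_{n_j}'\|_1\le a_j$ and all $n_j$ are large. Let $\xi_j$ have density $4\varepsilon f_{n_j}'$, translated by $(j+\frac12)\log2$. It is carried by the $j$th octave, and its wave packet (18) is centred at

$$x_j=(j+\tfrac12)\log2+v_{n_j}.$$

We keep a subset $J$ of these octaves. Select a remaining $j$ with the largest $n_j$, discard all other remaining $j'$ with $|x_{j'}-x_j|<1$, and repeat. An index $j'$ discarded because of $j$ satisfies $j'\ge j-C$ and $n_{j'}\le C4^{j-j'}n_j$. Hence $\sum_Jn_j$ is at least a fixed fraction of the full sum.

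Form $w$ from the octaves in $J$. Their centres are separated by at least $1$. For $A_0$ large, the error terms in (18) therefore sum to at most $1/4$. On $|v-x_j|\le1/20$, the function $Kw$ is then within $\varepsilon$ of a cosine of amplitude $4\varepsilon$ and frequency $\tau_{n_j}$. By (15), $Kh$ changes sign at least $cn_j$ times on this interval. Since $\mathcal Lh$ has at most $2M$ zeros, $\sum_Jn_j\le CM$. $\square$

*Proof of the lower bound in Theorem 2.1.* Suppose every element of $\Phi_d(a)$ is within $\varepsilon$ of an exponential sum of order $M$. Then $M\ge1$, because $\varepsilon<\sum_ja_j$. By Lemma 2.9, the octaves with $a_j\ge A_0\varepsilon$ contribute at most $CM$ to the sum in (5).

Take any $k\in\Phi_d(a)$ and write $k=k_1+k_0$, where $k_1$ comes from these octaves. The upper bound gives $m(k_1,\varepsilon)\le CM$. Hence $k_0$ is within $2\varepsilon$ of an exponential sum of order $CM$. Its profile is bounded by $A_0\varepsilon$, so Lemma 2.8 gives

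$$\sum_{j:\,a_j<A_0\varepsilon}g_d(a_j/\varepsilon)\le k_0(0)/\varepsilon\le2+CM\le CM.\qquad\square$$

## 3. CONSEQUENCES FOR REGRESSION

We now apply the results to the two test cases of [5] and to the posterior errors measured there.

### 3.1. Fractional Matérn covariance

The Matérn covariance function with unit variance, smoothness $\nu$ and length-scale $\ell$ is

$$k_\nu(t)=\frac1{\Gamma(\nu)}\int_0^\infty\exp\Big(-\frac{\nu t^2}{2\ell^2x}\Big)x^{\nu-1}e^{-x}\,dx.$$

It belongs to $\Phi_\infty$, and an octave in $\rho$ corresponds to a factor of $4$ in $x$. For $\nu\le1$, its profile is therefore bounded by $(\log4)/\Gamma(\nu)$, which tends to zero with $\nu$. Lemma 2.8 and Corollary 2.2 give

$$\frac cm\le\sup_{\nu>0}E_m(k_\nu)\le\frac Cm.$$

So the Matérn family, taken over all smoothness values, is as hard to approximate as the whole class $\Phi_2$, up to a constant factor.

### 3.2. Product covariance

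Mild conditions at zero and at infinity give faster rates. No formula for the spectral density is needed to check them.

**Corollary 3.1.** *Let $k\in\Phi_d$, $2\le d\le\infty$. Suppose that $k(0)-k(t)\le L|t|^p$ and $|k(t)|\le L|t|^{-p}$ for all $t\ne0$, where $0<p<1$. Then, with constants depending on $d$, $p$ and $L$,*

$$E_m(k)\le Cm^{-d/2}\quad(d<\infty),\qquad E_m(k)\le Ce^{-c\sqrt m}\quad(d=\infty).$$

*Proof.* We have

$$s\,\mathcal Lk(s)=\iint\frac{s^2}{s^2+\rho^2x^2}\,B_d(x)\,dx\,d\lambda(\rho).$$

It follows that $\lambda((0,s])\le Cs\mathcal Lk(s)\le Cs^p$ and $\lambda([s,\infty))\le C(k(0)-s\mathcal Lk(s))\le Cs^{-p}$. Hence $a_j\le C2^{-p|j|}$. As $\varepsilon\to0$, the sum in (5) is $\mathcal O(\varepsilon^{-2/d})$ for finite $d$ and $\mathcal O(\log^2(1/\varepsilon))$ for $d=\infty$. $\square$

The product of an SE and a Matérn covariance function lies in $\Phi_\infty$ and satisfies these conditions. It therefore has valid state-space approximations that converge root-exponentially, for every fixed $\nu>0$. The same holds for every finite sum of products of Matérn, SE, rational quadratic and powered exponential covariance functions.

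The rates in Corollary 3.1 are optimal in the worst case, apart from the constants. Indeed, all covariance functions with profile $a_j=2^{-|j|}$ satisfy its hypotheses with $p=1/2$ and a common $L$, and (5) applies to that profile.

### 3.3. Posterior accuracy

**Proposition 3.2.** *Let $k$ be a covariance function with $k(0)=1$, and let $\mathbf\Sigma\succeq\sigma^2\mathbf I$ with $\sigma>0$. If $h\in\mathcal R_m$ and $\|k-h\|_\infty\le\varepsilon\le1$, then the posterior mean $\mu_h$ and variance $V_h$ under $h$ satisfy*

$$\|\mu-\mu_h\|_\infty\le\varepsilon\Big(1+\frac{\sqrt N}\sigma\Big)\frac{\sqrt N\|\mathbf y\|_2}{\sigma^2},\qquad\|V-V_h\|_\infty\le\varepsilon\Big(1+\frac{\sqrt{2N}}\sigma\Big)^2.$$

*Conversely, for the single observation $y_1=1$ at $t_1=0$ with unit noise variance, every $h\in\mathcal R_m$ has $\|\mu-\mu_h\|_\infty\ge E_m(k)/2$.*

*Proof.* The variance $V(t)$ is the minimum over $\mathbf w$ of

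$$k(0)-2\mathbf w^\top\mathbf k(t)+\mathbf w^\top(\mathbf K+\mathbf\Sigma)\mathbf w.$$

Its minimizer satisfies $\sigma^2\|\mathbf w\|_2^2\le k(0)$. The same holds for $h$, with $h(0)\le2$. The two objectives differ by at most $\varepsilon(1+\|\mathbf w\|_1)^2$, which gives the variance bound. With $\mathbf w$ the minimizer for $k$,

$$\mu(t)-\mu_h(t)=\big(\mathbf k(t)-\mathbf k_h(t)-(\mathbf K-\mathbf K_h)\mathbf w\big)^\top(\mathbf K_h+\mathbf\Sigma)^{-1}\mathbf y.$$

The first factor has maximum norm at most $\varepsilon(1+\|\mathbf w\|_1)$, which gives the mean bound. For the converse, $2\mu=k$ and $2\mu_h\in\mathcal R_m$. $\square$

For fixed data, all our upper rates therefore hold for the posterior mean and variance. The worst-case lower rates hold for the posterior mean already with one observation.

### 3.4. On time-complexity

Once the model has been constructed, regression with covariance error $\varepsilon k(0)$ costs $\mathcal O(N\varepsilon^{-3})$ for every $k\in\Phi_2$. Under the conditions of Corollary 3.1, the cost is $\mathcal O(N\varepsilon^{-6/d})$ for finite $d$ and $\mathcal O(N\log^6(1/\varepsilon))$ for $d=\infty$. The model depends neither on the observation times nor on the length of the observation window.

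## 4. CONCLUSION AND DISCUSSION

We determined, up to factors depending only on $d$, the worst-case state dimension for uniform approximation of covariance functions in $\Phi_d$, $2\le d\le\infty$, with any prescribed octave profile. For continuous covariance functions that vanish at infinity, isotropy in the plane alone guarantees nonnegative rational approximations with error $\mathcal O(1/m)$.

The lower bound in Theorem 2.1 concerns the hardest covariance function with a given profile. Individual ones can be much easier, as the half-integer Matérn shows. The constants are large, the construction uses the Schoenberg measure, and we have not tested it numerically. The posterior bounds also grow with $N$. It would be useful to know the sharp joint dependence on $N$ and $m$, and to attain the present rates by a practical method that uses only values of $k$.
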